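# Simultaneous asymptotic normality of kernel conditional mode and density estimates: the critical strong mixing exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel estimate of a conditional mode, computed from a strongly mixing sample, is known to be jointly asymptotically normal at finitely many distinct points. We find the polynomial mixing rate that is needed at all points of a compact cube simultaneously.

Let the observations lie in $\mathbb R^D$, let $\alpha(k)=O(k^{-a})$, and let the bandwidth satisfy $h^D=n^{-w+o(1)}$ with $0<w<1$. We assume bounded densities of pairs, a smooth compactly supported product kernel, and local regularity of the density. For the mode we also assume that it is unique and nondegenerate, that the response has a moment of some positive order, and that $w<D/(D+4)$.

If $a>\max\{2,(1+w)/(1-w)\}$, the conditional mode and density estimates have the same simultaneous Gaussian approximation as for independent data. For every $a$ strictly below this bound, the approximation and even the usual uniform rate can fail. After an explicit thinning of the sample, $a>2$ suffices in every dimension and for all these bandwidths.

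**Keywords:** kernel estimation, conditional mode, strong mixing, Gaussian approximation, confidence band, uniform convergence.

## 1 Introduction

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, be observations of a strictly stationary process with marginal density $f$, and put $D=d+1$. The conditional mode $M(x)$ maximizes $f(y|x)$, or equivalently $f(x,y)$, over $y$. For a kernel $K$ and a bandwidth $h=h_n$, define
$$
f_n(z)=\frac1{nh^D}\sum_{i=1}^n g_0\Big(\frac{z-Z_i}h\Big),\qquad g_0(u)=\prod_{j=1}^DK(u_j),\tag{1}
$$
and let $M_n(x)$ be any maximizer of $f_n(x,\cdot)$.

Samanta and Thavaneswaran [14] proved the asymptotic normality of $M_n(x)$ for independent data. The paper [15], which is our starting point, treats finitely many distinct points under strong mixing and bounded densities of pairs. It finds the same independent normal limits as for independent data. Inference about the curve $M$, however, requires the joint law at all points. We ask how much mixing this takes.

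Write $\alpha(k)=O(k^{-a})$ and $h^D=n^{-w+o(1)}$. For a density estimate at one point, $a>2$ is sufficient; see Robinson [13] and Bosq, Merlevède and Peligrad [2]. The known uniform results ask for more. On a compact set, Hansen [7] obtains the uniform rate $(\log n/nh^D)^{1/2}$ when $a>D+(1+3w)/(1-w)$.

For independent data, the law of the maximal deviation goes back to Bickel and Rosenblatt [1], and modal regression is treated by Chen, Genovese, Tibshirani and Wasserman [4]. Neumann [10] allows exponentially decaying absolute regularity coefficients. Liu and Wu [8] allow causal functions of independent innovations under a different measure of dependence. The high-dimensional central limit theorem of Chang, Chen and Wu [3] for strongly mixing data assumes decay of exponential type.

We show that, under the assumptions of Section 2, the critical exponent for both $M_n$ and $f_n$ is
$$
a^*=\max\Big\{2,\ \frac{1+w}{1-w}\Big\}.\tag{2}
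$$
For $a>a^*$, the probability that the normalized error lies between any two given functions is asymptotically that of an explicit Gaussian field (Theorem 1). This yields asymptotically exact confidence bands (Corollary 1). For $a<a^*$, there is a process with the same marginal density whose maximal normalized error grows like a power of $n$ along a subsequence (Theorem 2).

The second term in (2) has a simple meaning. Such a sample may contain a run of about $n^{1/(1+a)}$ observations in one window, and this must be small compared with the noise level $(nh^D)^{1/2}$. A fixed point rarely meets such a run, but the whole curve can. We therefore also study an estimate which deletes crowded runs. For it, $a>2$ is sufficient. A different robust method for mixing data, the median of means, is studied in [9].

In the bivariate setting of [15], $a^*=2$ for all bandwidths that we allow for the mode. For a density estimate with the usual bandwidth $h=n^{-1/(D+4)}$, we have $a^*=\max\{2,1+D/2\}$, whereas the condition of [7] is $a>2D+1$. We do not settle the boundary case $a=a^*$, and unlike [15] we require a kernel of compact support.

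The proof uses Lindeberg's method with the smooth maximum of Chernozhukov, Chetverikov and Kato [5]. We treat all windows as one Euclidean vector, so that the mixing error is not multiplied by the number of windows. Rio [12, Chapter 1] uses a related device for the integrated variance of density estimates. The Fourier argument in Lemma 3 goes back to Parzen [11].

## 2 Assumptions

**(A1)** The process $(Z_i)_{i\in\mathbb Z}$ is strictly stationary, $f$ is bounded, and for some $a>0$,
$$
\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(Z_i,i\le0),\ B\in\sigma(Z_i,i\ge k)\}=O(k^{-a}).
$$

**(A2)** There are $C$ and $k_0\ge0$ such that, for all cubes $A,B$ of side $t\le1$,

(i) $P(Z_0\in A,Z_k\in B)\le Ct^{2D}$ for $k>k_0$;

(ii) $P(Z_0\in A,Z_k\in B)\le Ct^{D+1}$ for $1\le k\le k_0$.

**(A3)** $K$ is symmetric, vanishes outside $[-1,1]$, integrates to one, and has a Lipschitz derivative on $\mathbb R$. It may take negative values.

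**(A4)** $h=n^{-\gamma+o(1)}$, where $0<w=D\gamma<1$.

For the density estimate we use (A5), and $d=0$ is allowed. For the conditional mode we use (A6).

**(A5)** $f$ is positive and Lipschitz on a neighbourhood of a compact cube $J\subset\mathbb R^D$.

**(A6)** $d\ge1$, $I\subset\mathbb R^d$ is a compact cube, and

(i) $f$ is uniformly continuous, and $E|Y_0|^\eta<\infty$ for some $\eta>0$;

(ii) $M(x)$ is unique for each $x\in I$;

(iii) $f$ is of class $C^3$ near the graph $\{(x,M(x)):x\in I\}$, and $f_{yy}<0$ on this graph;

(iv) $\gamma<1/(D+4)$.

Uniformly bounded densities of the pairs $(Z_0,Z_k)$, as in [15], give (A2) with $k_0=0$. Part (ii) of (A2) makes room for the autoregressive choice $X_i=(Y_{i-d},\dots,Y_{i-1})$. As an example, (A3) through (A6) hold for a nondegenerate bivariate normal density, the kernel $K(u)=\frac{15}{16}(1-u^2)_+^2$, and $0<\gamma<1/6$.

Throughout, put
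$$
v=h^D,\qquad\lambda=nv,\qquad\rho=e^{-\sqrt{\log n}},\qquad b=\lceil\rho\sqrt\lambda\,\rceil .
$$
The cubes $h(j+[0,1)^D)$, $j\in\mathbb Z^D$, are called *cells*. Divide the time indices into consecutive *blocks* of length $q$, the last possibly incomplete. Whenever more than $b$ observations of one block fall in one cell, delete all of those observations. Then take the sum in (1) over the retained observations, keeping the factor $1/(nh^D)$. We consider two choices of $q$.

- If $q=b$, nothing is deleted, and $f_n,M_n$ are the **ordinary estimates**.
- If $q=\max\{b,\lfloor\rho^2/v\rfloor\}$, we call $f_n,M_n$ the **thinned estimates**. This choice does not depend on $a$.

Let $\bar f_n(z)=\int g_0(u)f(z-hu)\,du$. Let $\bar M_n(x)$ maximize $\bar f_n(x,\cdot)$, and let $g_1=\partial g_0/\partial u_D$. The normalized errors are
$$
T_n^0(z)=\frac{\sqrt\lambda\,\{f_n(z)-\bar f_n(z)\}}{\|g_0\|_2\sqrt{f(z)}},\qquad
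T_n^1(x)=\frac{h\sqrt\lambda\,\{M_n(x)-\bar M_n(x)\}}{\sigma(x)},
$$
where
$$
\sigma(x)=\frac{\|g_1\|_2\sqrt{f(x,M(x))}}{|f_{yy}(x,M(x))|}.
$$

For a bounded function $\psi$ and for $g\in\{g_0,g_1\}$, set
$$
\xi(\psi)=\lambda^{-1/2}\Big\{\sum_{i\text{ retained}}\psi(Z_i)-nE\psi(Z_0)\Big\},\qquad
\xi_g(z)=\xi\Big(g\Big(\frac{z-\cdot}h\Big)\Big).
$$
Then
$$
f_n=\bar f_n+\frac{\xi_{g_0}}{\sqrt\lambda},\qquad
\partial_yf_n=\partial_y\bar f_n+\frac{\xi_{g_1}}{h\sqrt\lambda}.\tag{3}
$$

Let $G_g(t)=\|g\|_2^{-1}\int g(t-u)\,dW(u)$, where $W$ is white noise on $\mathbb R^D$. This is a stationary Gaussian field with variance one, and we take its continuous version. For random functions $U,V$ on a set $S$, put
$$
\Delta_S(U,V)=\sup_{l,u}\big|P(l\le U\le u\text{ on }S)-P(l\le V\le u\text{ on }S)\big|,
$$
where $l,u$ range over all functions from $S$ to $[-\infty,\infty]$. Outer probability is used where necessary.

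The letters $c,C$ denote positive constants which may change from line to line. A sequence is *negligible* if it is $O(\log^{-s}n)$ for every $s$. For example, $\rho^c$ and $\rho^{-C}n^{-c}$ are negligible.

## 3 Main Results

We use two published inequalities. The first is due to Dehling and Philipp [6, Lemma 2.2]. If $U,V$ are bounded random elements of a separable Hilbert space, and $\alpha$ is the strong mixing coefficient between their $\sigma$-fields, then
$$
|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\,\alpha\ \operatorname{ess\,sup}\|U\|\ \operatorname{ess\,sup}\|V\|.\tag{4}
$$
The second is Nazarov's inequality [5, Lemma A.1]. If $\Gamma$ is a centered Gaussian vector in $\mathbb R^m$, $m\ge2$, with unit variances, then for all $t\in\mathbb R^m$ and $\delta>0$,
$$
P(\Gamma_j\le t_j+\delta\text{ for all }j)-P(\Gamma_j\le t_j\text{ for all }j)\le C\delta\sqrt{\log m}.\tag{5}
$$

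Four lemmas precede the main theorem. In all four we assume (A1) through (A4) and the following condition.

**(H)** Either the estimates are ordinary and $a>a^*$, or they are thinned and $a>2$.

Under (H), for large $n$,
$$
b\le q\le n^{1-c},\qquad \frac{n\alpha(q)}{\sqrt\lambda}\le n^{-c},\qquad\text{and either }q=b\text{ or }qv\le\rho^2.\tag{6}
$$
Only the middle statement needs an argument. If $q=n^{u+o(1)}$, it follows from $au>(1+w)/2$. For the ordinary estimates $u=(1-w)/2$, and this inequality is $a>(1+w)/(1-w)$. For the thinned estimates $u=\max\{(1-w)/2,w\}$, so that
$$
au>2u\ge\frac{1-w}2+w=\frac{1+w}2 .
$$

Call a Borel function $\psi$ *local* if $|\psi|\le C$ and $\psi$ vanishes outside a union of at most $C$ cells. The bounds below are uniform over local functions with a given $C$. Let $U_k(\psi)$ be the sum of $\psi(Z_i)$ over the retained observations of block $k$.

**Lemma 1.** *For local functions $\psi,\psi'$ and integers $1\le r\le\rho^{-1/2}$, the following quantities are negligible:*

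(i) $\displaystyle\frac1{rqv}\operatorname{Cov}\Big(\sum_{k\le r}U_k(\psi),\sum_{k\le r}U_k(\psi')\Big)-\frac1vE\,\psi(Z_0)\psi'(Z_0)$;

(ii) $\displaystyle\frac n{q\sqrt\lambda}\{EU_1(\psi)-qE\psi(Z_0)\}$.

**Proof.** By (A1), (A2) and (4),
$$
\sum_{k\ge1}|\operatorname{Cov}(\psi(Z_0),\psi'(Z_k))|\le Cvh+C\sum_{k\ge1}\min(v^2,k^{-a})\le Cv\,(h+v^{1-2/a}).
$$
Also $E\psi(Z_0)\,E\psi'(Z_0)=O(v^2)$. Since $a>2$, this proves (i) for the sums without deletion. In particular the lemma holds when $q=b$.

Suppose now that $qv\le\rho^2$. Let $N$ be the number of observations of a given block in a given cell. They form at least $N^2-(2k_0+1)N$ ordered pairs whose indices differ by more than $k_0$. This number is at least $N^2/2$ when $N>b$ and $n$ is large. Hence (A2)(i) gives
$$
E\,N^21_{\{N>b\}}\le C(qv)^2 .
$$
The deleted part of a sum over $r$ blocks therefore has $L^2$ norm at most $Crqv\le C\rho^{3/4}(rqv)^{1/2}$. Now (i) follows from the Cauchy–Schwarz inequality. The quantity in (ii) is bounded in absolute value by
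$$
\frac{Cn}{q\sqrt\lambda}\cdot\frac{(qv)^2}b=Cqv\frac{\sqrt\lambda}b\le C\rho.\qquad\square
$$

**Lemma 2.** *Let $\psi_1,\dots,\psi_m$ be local functions, where $m\le n^C$, such that on each cell all but at most $\log^Cn$ of them vanish. Put $\boldsymbol\xi=(\xi(\psi_j))_{j\le m}$. Let $\Gamma\sim N(0,\Sigma)$, where*
$$
\max_{j,l}|\Sigma_{jl}-v^{-1}E\psi_j(Z_0)\psi_l(Z_0)|
$$
*is negligible. For $1\le\theta\le\log^Cn$ and $t\in\mathbb R^m$, let*
$$
F(x)=\varphi\Big(\theta^{-1}\log\sum_je^{\theta(x_j-t_j)}\Big),\qquad|\varphi^{(s)}|\le C\theta^s\quad(s=1,2,3).
$$
*Then $EF(\boldsymbol\xi)-EF(\Gamma)$ is negligible, uniformly in $t$. In particular,*
$$
E\max_j|\xi(\psi_j)|=O(\log n).\tag{7}
$$

**Proof.** Let $\pi(x)$ be the probability vector proportional to $(e^{\theta(x_j-t_j)})_j$. Consider the argument of $\varphi$. Its first three derivatives in a direction $y$ are the mean of $y$ under $\pi$, $\theta$ times its variance, and $\theta^2$ times its third central moment. Consequently
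$$
\sum_j|\partial_jF|\le C\theta,\qquad\sum_{j,l}|\partial_{jl}F|\le C\theta^2,\qquad|\nabla^3F(x)[y,y,y]|\le C\theta^3\sum_j\pi_j(x)|y_j|^3.\tag{8}
$$
Moreover, $\pi_j(x+y)\le e^{2\theta|y|_\infty}\pi_j(x)$. We also have $E|\Gamma|_\infty^3\le C\log^{3/2}n$, because the entries of $\Sigma$ are bounded.

*Step 1: separated groups of blocks.* Let $1\le r\le R=\lfloor\rho^{-1/2}\rfloor$. Take $\nu$ groups of $r$ consecutive complete blocks, numbered in time order, with at least one block between any two groups. Let $V_i\in\mathbb R^m$ have coordinates
$$
V_{ij}=\lambda^{-1/2}\sum_{k\in\text{group }i}\{U_k(\psi_j)-EU_k(\psi_j)\}.
$$
With $\tau=\nu rq/n\le1$, we claim that
$$
EF(V_1+\dots+V_\nu)-EF(\sqrt\tau\,\Gamma)\quad\text{is negligible.}\tag{9}
$$

The retained cell counts of a block are each at most $b$, and their sum is at most $q$. The sum of their squares is therefore at most $bq$. Since at most $\log^Cn$ of the $\psi_j$ involve any one cell, we obtain the deterministic bounds
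$$
|V_i|_\infty\le\frac{Crb}{\sqrt\lambda}\le C\rho^{1/2},\qquad|V_i|_2\le B:=R\Big(\frac{bq}\lambda\Big)^{1/2}\log^Cn.\tag{10}
$$

Let $\Gamma_1,\dots,\Gamma_\nu$ be independent $N(0,(rq/n)\Sigma)$ vectors, independent of the data. Put
$$
A_i=V_1+\dots+V_{i-1}+\Gamma_{i+1}+\dots+\Gamma_\nu .
$$
The difference in (9) equals $\sum_iE\{F(A_i+V_i)-F(A_i+\Gamma_i)\}$. We expand both terms to second order at $A_i$.

The mixing coefficient between $A_i$ and $V_i$ is at most $\alpha(q)$. Apply (4) in $\mathbb R^m$ and in $\mathbb R^{m\times m}$, each with its Euclidean norm. By (8) and (10),
$$
|E\langle\nabla F(A_i),V_i\rangle|\le C\theta\,\alpha(q)B,
$$
$$
\big|E\langle\nabla^2F(A_i),V_iV_i^T\rangle-\langle E\nabla^2F(A_i),EV_iV_i^T\rangle\big|\le C\theta^2\alpha(q)B^2 .
$$
By Lemma 1(i), the entries of $EV_iV_i^T-(rq/n)\Sigma$ are bounded by $(rq/n)\varepsilon_n$, with $\varepsilon_n$ negligible. This difference contributes at most $C\theta^2(rq/n)\varepsilon_n$.

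Since $\theta|V_i|_\infty\le1$ for large $n$, the expected absolute remainder for $V_i$ is at most
$$
C\theta^3\rho^{1/2}E\sum_j\pi_j(A_i)V_{ij}^2\le C\theta^3\rho^{1/2}\Big\{\frac{rq}n+\alpha(q)B^2\Big\}.
$$
Here we applied (4) to the vectors $\pi(A_i)$ and $(V_{ij}^2)_j$. The expected absolute remainder for $\Gamma_i$ is at most $C\theta^3(rq\log n/n)^{3/2}$.

Summing over $i$, we bound the difference in (9) by
$$
C\theta^3\Big\{\frac nq\alpha(q)(B+B^2)+\varepsilon_n+\rho^{1/2}+\Big(\frac{Rq}n\Big)^{1/2}\log^{3/2}n\Big\}.
$$
Since $b\le q$ and $b\le\sqrt\lambda$, the first term in braces is at most $R^2(\log^Cn)\,n\alpha(q)/\sqrt\lambda$. Thus (6) gives (9).

*Step 2: the whole sample.* Divide the blocks alternately into groups of $R$ blocks and single separating blocks. At most $R+1$ blocks remain at the end. Let $S$ and $S'$ be the centered and normalized sums over the groups and over the separating blocks. Lemma 1(ii), the cap $b$, and the inequality $qv\le b$ give
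$$
|\boldsymbol\xi-S-S'|_\infty\le C\rho^{1/2}.
$$

Apply (9) to $S'$, with the family $\{\pm\psi_j\}$, $r=1$, $t=0$ and $\varphi(s)=s$. Here $\tau\le1/R$, so
$$
E|S'|_\infty\le R^{-1/2}E|\Gamma|_\infty+\theta^{-1}\log(2m)+\text{a negligible term}.
$$
In this bound $\theta$ may be any fixed power of $\log n$. Hence $E|S'|_\infty$ is negligible.

Next apply (9) to $S$, for which $1-\tau$ is negligible. The first assertion follows, because $F$ is $C\theta$-Lipschitz in the maximum norm. For (7), use the family $\{\pm\psi_j\}$ with $\theta=1$, $t=0$ and $\varphi(s)=s$. $\square$

**Lemma 3.** *For $g\in\{g_0,g_1\}$, with $z,z'$ ranging over the ball of radius $n^C$,*
$$
\sup_z|\xi_g(z)|+\sup_{z\ne z'}\frac{|\xi_g(z)-\xi_g(z')|}{(|z-z'|/h)^{1/4}}=O_P(\log n).
$$
*For $G_g(z/h)$ the same expression is $O_P(\sqrt{\log n})$.*

**Proof.** On $[-2,2]^D$, expand $g(u)=\sum_{\omega\in\mathbb Z^D}\hat g_\omega e^{i\pi\omega\cdot u/2}$. Each univariate factor of $g$ has a square integrable derivative. Parseval's identity and the Cauchy–Schwarz inequality, applied to each factor, give
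$$
\sum_\omega|\hat g_\omega|(1+|\omega|)^{1/4}<\infty.\tag{11}
$$

For a cell $Q$, let $Q^+$ be the union of $Q$ and its $3^D-1$ neighbours. Put $\psi_{\omega,Q}(u)=e^{-i\pi\omega\cdot u/(2h)}1_{Q^+}(u)$. For $z$ in the closure of $Q$,
$$
\xi_g(z)=\sum_\omega\hat g_\omega\,e^{i\pi\omega\cdot z/(2h)}\,\xi(\psi_{\omega,Q}).
$$
A segment of length at most $h$ meets a bounded number of cells. Pairs with $|z-z'|>h$ are controlled by $\sup|\xi_g|$. The expression in the lemma is therefore at most
$$
C\sum_\omega|\hat g_\omega|(1+|\omega|)^{1/4}\max_Q|\xi(\psi_{\omega,Q})|,
$$
where $Q$ ranges over polynomially many cells.

Apply (7) to the real and imaginary parts. Each maximum has expectation $O(\log n)$, uniformly in $\omega$, and (11) completes the proof for $\xi_g$. The same expansion applies to $G_g$, where the maxima are over Gaussian variables with bounded variances. $\square$

**Lemma 4.** *Let $S\subset\mathbb R^D$ be compact, let $f$ be positive and Lipschitz near $S$, and let $g\in\{g_0,g_1\}$. Suppose that, uniformly on $S$,*
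$$
\zeta_n(z)=\frac{\xi_g(z)}{\|g\|_2\sqrt{f(z)}}+o_P(1/\log n).
$$
*Then $\Delta_S(\zeta_n,G_g(\cdot/h))\to0$. Moreover,*
$$
\sup_tP\Big(\big|\sup_{z\in S}|G_g(z/h)|-t\big|\le\frac2{\log n}\Big)\to0.\tag{12}
$$

**Proof.** Partition $S$ by a grid of side $h\log^{-12}n$, and choose a point $z_j$ in each nonempty piece. Put
$$
\psi_j=\frac{g((z_j-\cdot)/h)}{\|g\|_2\sqrt{f(z_j)}}.
$$
A change of variables gives
$$
v^{-1}E\psi_j(Z_0)\psi_l(Z_0)=\operatorname{Cov}(G_g(z_j/h),G_g(z_l/h))+O(h).
$$
Thus Lemma 2 applies to the family $\{\pm\psi_j\}$, of size $m$ say, with $\Gamma=(\pm G_g(z_j/h))_j$.

Let $\delta=1/\log n$ and $\theta=\delta^{-1}\log(m+2)$. Choose $\varphi$ decreasing smoothly from $1$ at $\delta$ to $0$ at $2\delta$, and constant elsewhere. Then $1_{\{x\le t\}}\le F(x)\le1_{\{x\le t+2\delta\}}$, where the inequalities are coordinatewise. Lemma 2 and (5) yield
$$
\sup_t|P(\boldsymbol\xi\le t)-P(\Gamma\le t)|\to0.\tag{13}
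$$

By Lemma 3, with probability tending to one, $\zeta_n$ is within $\delta$ of $\xi(\psi_j)$ throughout the $j$th piece, for every $j$. Given $l$ and $u$, let $t$ list the infima of $u$ and of $-l$ over the pieces. Coordinates equal to $+\infty$ are omitted. On the event just described,
$$
\{\boldsymbol\xi\le t-\delta\}\subset\{l\le\zeta_n\le u\text{ on }S\}\subset\{\boldsymbol\xi\le t+\delta\}.
$$
The same inclusions hold for $\Gamma$ and $G_g(\cdot/h)$, again with probability tending to one. Since $\delta\sqrt{\log m}\to0$, both assertions follow from (5) and (13). $\square$

We now come to the main theorem.

**Theorem 1.** *Assume (A1) through (A4). Suppose that either the estimates are ordinary and $a>a^*$, or they are thinned and $a>2$.*

(i) *Under (A5), $\Delta_J\big(T_n^0,\ G_{g_0}(\cdot/h)\big)\to0$.*

(ii) *Under (A6), $\Delta_I\big(T_n^1,\ G_{g_1}((\cdot,M(\cdot))/h)\big)\to0$.*

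*In each case the maximal absolute normalized error is $O_P(\sqrt{\log n})$.*

**Proof.** Part (i) follows from (3) and Lemma 4.

For (ii), recall that a uniformly continuous density vanishes at infinity. By compactness and (A6)(ii), $M$ is continuous on $I$, the value $f(x,M(x))$ is bounded away from zero, and for each $\varepsilon>0$,
$$
\inf_{x\in I}\Big\{f(x,M(x))-\sup_{|y-M(x)|\ge\varepsilon}f(x,y)\Big\}>0.\tag{14}
$$
Also $\bar f_n\to f$ uniformly.

With probability tending to one, $\max_{i\le n}|Y_i|\le n^{2/\eta}$, and then $f_n$ vanishes for $|y|>n^{2/\eta}+h$. Together with (3) and Lemma 3, this gives $\sup_{I\times\mathbb R}|f_n-f|\to0$ in probability. By (14), $\bar M_n\to M$ uniformly on $I$, and $M_n\to M$ uniformly in probability.

Near the graph of $M$, the symmetry of $K$ and (A6)(iii) give
$$
\partial_y\bar f_n=f_y+O(h^2),\qquad\partial_y^2\bar f_n=f_{yy}+O(h)\le-c.\tag{15}
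$$
So $\bar M_n$ is unique for large $n$, and $\bar M_n-M=O(h^2)$. Since $M_n$ maximizes $f_n$, Lemma 3 gives, uniformly in $x$,
$$
c\,(M_n-\bar M_n)^2\le\bar f_n(x,\bar M_n)-\bar f_n(x,M_n)=O_P(\lambda^{-1/2}\log n).
$$
By (A6)(iv), $\lambda h^4\ge n^c$. Hence
$$
\sup_I|M_n-M|/h=O_P(n^{-c}).\tag{16}
$$

By (3), the equation $\partial_yf_n(x,M_n(x))=0$ reads
$$
\xi_{g_1}(x,M_n(x))=-h\sqrt\lambda\ \partial_y\bar f_n(x,M_n(x)).\tag{17}
$$
By (16) and Lemma 3, the left side is $\xi_{g_1}(x,M(x))+O_P(n^{-c})$, and it is $O_P(\log n)$. By (15) and (16), the right side is
$$
h\sqrt\lambda\,\{|f_{yy}(x,M(x))|+O_P(h)\}\{M_n(x)-\bar M_n(x)\}.
$$
Therefore, uniformly on $I$,
$$
T_n^1(x)=\frac{\xi_{g_1}(x,M(x))}{\|g_1\|_2\sqrt{f(x,M(x))}}+O_P(n^{-c}).\tag{18}
$$
Lemma 4, with $S$ the graph of $M$, proves (ii). The last assertion follows from (i), (ii) and the Gaussian part of Lemma 3. $\square$

The variables $G_{g_1}((x_i,M(x_i))/h)$ are independent standard normal whenever the $x_i$ are at least $2h$ apart in the maximum norm. So the diagonal normal approximation of [15] holds, uniformly over rectangles, for any number of such points, even a number growing with $n$.

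Independent samples satisfy (A1) and (A2). Hence any limit law for the maximal normalized error with independent data, such as that of [1], also holds under the hypotheses of Theorem 1.

To obtain a confidence band for the mode, put
$$
\sigma_n(x)=\frac{h^2\|g_1\|_2\sqrt{f_n(x,M_n)}}{|f_n(x,M_n+h)-2f_n(x,M_n)+f_n(x,M_n-h)|},\qquad M_n=M_n(x).
$$
Fix $0<p<1$. Simulate $G_{g_1}$ independently of the data, and let $c_n$ be the conditional $(1-p)$-quantile of $\sup_{x\in I}|G_{g_1}((x,M_n(x))/h)|$.

**Corollary 1.** *Under the hypotheses of Theorem 1(ii),*
$$
P\Big(|M_n(x)-\bar M_n(x)|\le\frac{c_n\sigma_n(x)}{\sqrt{nh^{D+2}}}\ \text{ for all }x\in I\Big)\to1-p.
$$
*Suppose also that, for some integer $s\ge2$, the moments of $K$ of orders $1,\dots,s-1$ vanish, $f$ is of class $C^{s+1}$ near the graph of $M$, and $\gamma>1/(D+2+2s)$. Then $\bar M_n$ may be replaced by $M$.*

**Proof.** By (3), (15), (16) and Lemma 3, uniformly on $I$,
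$$
\sigma_n/\sigma=1+O_P\big(h+(\lambda h^4)^{-1/2}\log n\big)=1+O_P(n^{-c}).
$$
Thus (18) remains true with $\sigma_n$ in place of $\sigma$. Under the additional conditions, Taylor's formula gives $\bar M_n-M=O(h^s)$, and $h^{s+1}\sqrt\lambda=O(n^{-c})$. Then (18) also remains true with $M$ in place of $\bar M_n$.

Let $H_n$ be the quantile function of $\sup_{x\in I}|G_{g_1}((x,M(x))/h)|$. By (16) and the Gaussian part of Lemma 3, there are numbers $\varepsilon_n\to0$ such that, with probability tending to one,
$$
H_n(1-p-\varepsilon_n)-\frac1{\log n}\le c_n\le H_n(1-p+\varepsilon_n)+\frac1{\log n}.
$$
Lemma 4, including (12), completes the proof. $\square$

For $d=1$ and $s=3$, this band for $M$ is valid for the ordinary estimate when $a>2$ and $1/10<\gamma<1/6$.

Finally, we show that $a^*$ cannot be lowered, whatever the marginal density. Let $\beta(k)\ge\alpha(k)$ denote the absolute regularity coefficients.

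**Theorem 2.** *Let a bounded density $f$, a kernel $K$ and a bandwidth $h$ satisfy (A3), (A4) and (A6), and let $0<a<a^*$. Then there is a strictly stationary process with marginal density $f$, with uniformly bounded densities of the pairs $(Z_0,Z_k)$, $k\ge1$, and with $\beta(k)=O(k^{-a})$, which has the following property. For some $c>0$, the ordinary estimate satisfies*
$$
P\Big(\sup_I|T_n^1|>n^c\Big)\to1
$$
*along a subsequence. With (A5) in place of (A6), the same statement holds for $\sup_J|T_n^0|$.*

**Proof.** Let $g=g_1$ for the mode and $g=g_0$ for the density.

*Step 1: parameters.* Choose $u_0$ and $0<\kappa<1$ such that $g\ge\kappa$ on the ball $B(u_0,2\kappa)$. Take points $z_1,\dots,z_N$ at least $4h$ apart in the maximum norm. They lie on the graph of $M$ for the mode, and in $J$ for the density. Call the balls $A_j=B(z_j-hu_0,\kappa h)$ *windows*. If $z\in B(z_j,\kappa h)$, then $g((z-\cdot)/h)$ is at least $\kappa$ on $A_j$ and vanishes on the other windows.

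Let $\varepsilon>0$ be small. There are two cases.

*Case 1:* $a<(1+w)/(1-w)$. Take $N\asymp h^{-d}$ for the mode and $N\asymp h^{-D}$ for the density. Put
$$
L=\lceil n^\varepsilon\sqrt\lambda\,\rceil,\qquad\delta=Ln^{\varepsilon-1}.
$$

*Case 2:* otherwise. Then $a<2$ and $w<1/3$. By increasing $a$ towards $2$, we may assume that $w(2+2/a)<1$. Put
$$
N=1,\qquad L=\lceil v^{-2/a}\rceil,\qquad\delta=v^2n^{-\varepsilon}.
$$

In both cases, for $\varepsilon$ small enough,
$$
\delta L^a+\frac\delta{Nv^2}=O(n^{-c}),\qquad\frac{n\delta}L\to\infty.\tag{19}
$$
In Case 2 this is immediate. In Case 1 it follows from $(1+a)(1-w)<2$ and from
$$
\frac\delta{Nv^2}\asymp\frac{n^{2\varepsilon}}{Nv\sqrt\lambda},
$$
because $Nv\sqrt\lambda$ is of order $h\sqrt\lambda$ for the mode and $\sqrt\lambda$ for the density. Since $Nv=O(1)$, (19) also gives $n\delta=o(\lambda)$.

Choose $n_1<n_2<\cdots$, and let the subscript $s$ denote the values at $n=n_s$. We take $n_1$ so large, and the growth so fast, that
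$$
\sum_s\Big(\delta_sL_s^a+\frac{\delta_s}{N_sv_s^2}\Big)\le\varepsilon_0,\qquad
\max_{s'<s}L_{s'}\le\log n_s,\qquad n_s\sum_{s'>s}\delta_{s'}\to0,\tag{20}
$$
where $\varepsilon_0$ is a sufficiently small constant.

*Step 2: the process.* Independently for each $s\ge1$ and $i\in\mathbb Z$, a *run of level $s$* starts at time $i$ with probability $\delta_s/L_s$. It covers the times $i,\dots,i+L_s-1$, and it selects one of the $N_s$ windows uniformly at random.

Almost surely each time is covered by finitely many runs. A covered time is *governed* by the covering run of highest level, with ties resolved in favour of the latest start. Given the runs, draw the $Z_i$ independently. At a covered time, draw uniformly from the window of the governing run. At any other time, draw from a density $f_0$, defined next.

Let $p_s\le\delta_s$ be the probability that a run of level $s$ governs time $0$. Let $u_s\le C/(N_sv_s)$ be the uniform density on the union of the windows of level $s$. Set
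$$
f_0=\frac{f-\sum_sp_su_s}{1-\sum_sp_s}.
$$
The density $f$ is bounded away from zero on all the windows. So $f_0$ is a bounded probability density if $\varepsilon_0$ is small. The process is strictly stationary, with marginal density $f$.

Given the starting times, $Z_0$ and $Z_k$ are independent unless one run governs both. Distinct runs start independently. Hence the density of $(Z_0,Z_k)$ is at most
$$
\Big(\|f_0\|_\infty+\sum_s\delta_s\|u_s\|_\infty\Big)^2+C\sum_s\frac{\delta_s}{N_sv_s^2}\le C.
$$

To bound $\beta(k)$, rebuild $(Z_i)_{i\ge k}$ after replacing the configuration of runs starting at times $\le0$ by an independent copy. The new sequence has the same law and is independent of $(Z_i)_{i\le0}$. It agrees with the old one unless such a run, in either configuration, reaches time $k$. Therefore
$$
\beta(k)\le2\sum_{s:L_s>k}\delta_s\le2\varepsilon_0k^{-a}.
$$

*Step 3: the kernel sums.* Let $n=n_s$, and drop the subscript. By (20), removing all runs of levels above $s$ changes the sample with probability $o(1)$, and changes the expected kernel sums by $o(1)$ uniformly in $z$. So we remove them.

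Let $Q_j$ be the number of times in $\{1,\dots,n\}$ governed by a run of level $s$ with window $A_j$. Put $Q=\sum_jQ_j$. Since $EQ\le n\delta=o(\lambda)$, we have $Q\le\lambda$ with probability tending to one.

Condition on the runs of level $s$. By (20), the observations within each residue class modulo $\lceil\log n\rceil$ are then independent. The conditional second moments of the variables $g((z-Z_i)/h)$ sum to at most $C(\lambda+Q)$. Apply Bernstein's inequality to each residue class on a grid of polynomial size, and use the Lipschitz property of $g$. It follows that $\sum_ig((z-Z_i)/h)$ is within $O_P(\sqrt\lambda\log^2n)$ of its conditional mean, uniformly on compact sets.

For $z\in B(z_j,\kappa h)$, this conditional mean is $\mu_zQ_j+\mu_z'(n-Q)$. Here $\mu_z\ge\kappa$ is the average of $g((z-\cdot)/h)$ over $A_j$. The number $\mu_z'$ is its mean for the process built from the levels below $s$. That process has a bounded marginal density, so $\mu_z'=O(v)$. Thus, uniformly in $j$ and in $z\in B(z_j,\kappa h)$,
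$$
\xi_g(z)=\frac{\mu_z(Q_j-EQ_j)-\mu_z'(Q-EQ)}{\sqrt\lambda}+O_P(\log^2n).\tag{21}
$$
We shall deduce that, with probability tending to one,
$$
\inf_{z\in B(z_j,\kappa h)}|\xi_g(z)|\ge n^{\varepsilon/2}\quad\text{for some }j.\tag{22}
$$

In Case 1, consider the first run of level $s$ starting at a positive time. With probability tending to one it starts before $n/2$, and no other run of that level starts while it lasts. Then $Q_j\ge L$ for its window. For small $\varepsilon$,
$$
EQ_j\le Ln^\varepsilon/N=o(L),\qquad v|Q-EQ|=O_P(vLn^\varepsilon)=o_P(L).
$$
So (21) gives (22).

In Case 2, let $B_n$ be the number of starts of level $s$ in $\{1,\dots,n\}$. It is binomial with parameters $n$ and $\delta/L$. We have
$$
Q=LB_n-\sum_{i\le n}O_i+O(L),
$$
with a deterministic bound on the last term. Here $O_i$ is the number of times that a run starting at $i$ loses to later runs of its level, and $O_i=0$ if there is no such start.

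The sum of $L$ consecutive $O_i$ is at most $LB'1_{\{B'\ge2\}}$, where $B'$ counts the starts in an interval of length $2L$. Its second moment is therefore $O(L^2\delta^2)$. These sums are 1-dependent, so
$$
\operatorname{Var}\sum_{i\le n}O_i=O(nL\delta^2)=o(nL\delta).
$$
Also $L^2=o(nL\delta)$, by (19). The central limit theorem for $B_n$ now shows that $(Q-EQ)/\sqrt{nL\delta}$ is asymptotically standard normal. Finally, for small $\varepsilon$,
$$
nL\delta/\lambda\ge v^{1-2/a}n^{-\varepsilon}\ge n^{2\varepsilon}.
$$
Since $Q_1=Q$, (21) again gives (22).

*Step 4: conclusion.* For the density, (22) at $z=z_j$ proves the theorem.

For the mode, choose $0<c<\varepsilon/2$ such that $n^c(\lambda h^4)^{-1/2}\to0$. Suppose that $\sup_I|T_n^1|\le n^c$. The deterministic relations (15) and $\bar M_n-M=O(h^2)$ still hold, so $\sup_I|M_n-M|=o(h)$. Writing $z_j=(x_j,M(x_j))$, we get $(x_j,M_n(x_j))\in B(z_j,\kappa h)$ for every $j$. By (17) and (15),
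$$
|\xi_{g_1}(x_j,M_n(x_j))|\le Ch\sqrt\lambda\,|M_n(x_j)-\bar M_n(x_j)|\le Cn^c .
$$
For large $n$ this is incompatible with (22). $\square$

When $w<1/3$, the thinned and ordinary estimates coincide for large $n$. Theorem 2 then shows that the exponent $2$ cannot be lowered for the thinned estimates either. For $w\ge1/3$ we claim only that $a>2$ is sufficient for them.
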